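# A SHORT PROOF THAT MODERATE AND MONOTONE DISCRETIZED ESTIMATOR AUTOMATA ARE ε-OPTIMAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learning automaton seeks, by trial, the action that a random environment is most likely to reward. Estimator algorithms guide this search with the observed frequencies of reward. Lanctôt and Oommen stated that every Discretized Estimator Algorithm (DEA) with the *moderation* and *monotone* properties is ε-optimal in every stationary environment with a unique best action. Their argument, like the later repairs for pursuit algorithms, shows first that every action is sampled many times and then that the estimates are accurate. This paper proves the theorem for the whole family without either step. One exponential supermartingale shows directly that, with high probability, the best action soon has the largest estimate and keeps it forever. The initial action probabilities are assumed to be bounded away from zero, and the convergence time is allowed to depend on the resolution, as it must. For the Discrete Pursuit Algorithm, the same calculation gives a failure probability that is exponentially small in the resolution.

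## I. INTRODUCTION

### I.1 Learning Automata and Estimator Algorithms

Learning automata go back to Tsetlin [8]. Thathachar and Sastry [7] accelerated them by keeping an estimate of each reward probability. Lanctôt and Oommen [2, 4] then confined the action probabilities to a finite grid, whose fineness is set by an integer resolution parameter $n$. The central result of [2], Theorem 4.2 there, says that two general properties make such a scheme ε-optimal. Our purpose is to prove it briefly and from first principles.

The automaton has actions $\alpha_1,\dots,\alpha_r$, where $r\ge2$. Let $\mathcal F_t$ denote the history before the selection at time $t=0,1,\dots$. This history determines a probability vector $\mathbf P(t)=(p_1(t),\dots,p_r(t))$. Given $\mathcal F_t$, action $\alpha_i$ is selected with probability $p_i(t)$ and, if selected, is rewarded with probability $d_i$.

The environment is stationary, so the $d_i$ are constants. As in [2], the largest of them, $d_b$, is assumed to be attained by just one action. Thus

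$$h=d_b-\max_{j\ne b}d_j>0 .$$

Before time 0, each action is tried a prescribed positive number of times. Counting these trials, let $Z_i(t)$ be the number of selections of $\alpha_i$ before time $t$, and let $W_i(t)$ be the number that were rewarded. The estimate of $d_i$ is $d'_i(t)=W_i(t)/Z_i(t)$.

Throughout, $p_i(0)\ge q$ for all $i$, where $q>0$ does not depend on $n$. For the usual uniform start, $q=1/r$.

**Definition I.1** Action $\alpha_m$ *leads* at time $t$ if $d'_m(t)>d'_j(t)$ for all $j\ne m$. We write $L_m(T)$ for the event that $\alpha_m$ leads at every time $t\ge T$.

### I.2 The Learning Criterion

**Definition I.2** A scheme is *ε-optimal* if for all $\varepsilon,\delta>0$ there is an $n_0$ such that, for each $n>n_0$, there is a $t_0<\infty$ with

$$\Pr\{|p_b(t)-1|<\varepsilon\}>1-\delta\qquad\text{for all }t\ge t_0 .$$

The wording in [2] names $n_0$ and $t_0$ together, but $t_0$ has to be allowed to depend on $n$. In the schemes considered there, no probability falls by more than $1/(rn)$ in one step, so $1-p_b(t)\ge q-t/(rn)$. At any fixed time, this exceeds $q/2$ for all large $n$. Hence none of those schemes admits a $t_0$ common to all large $n$.

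## II. PROOFS OF ε-OPTIMALITY

### II.1 Existing Proofs

The argument of [2] follows the pattern of [7]. A binomial estimate shows that every action is probably sampled many times. The weak law of large numbers then shows that the estimates are probably accurate. Rajaraman and Sastry [5] made this pattern quantitative for pursuit algorithms, using Hoeffding's inequality.

Martin and Tilak [3] pointed out a gap in these arguments, including the one in [2]. They control the estimates at each late instant separately, whereas convergence requires $\alpha_b$ to lead at all late instants together. The repair in [3] concerns continuous pursuit with a step size that vanishes over time. Zhang, Granmo, Oommen and Jiao treated fixed step sizes, for absorbing continuous pursuit [10] and for discrete pursuit [12], and later gave a finite-time analysis [11]. The papers [3] and [12] are the closest earlier work known to us. Table 1 compares the methods.

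**Table 1. Ingredients of Some Proofs of ε-Optimality**

| Proof | Schemes | Ingredients |
|---|---|---|
| [2] | Moderate and monotone DEAs | Bound on sample counts; weak law (with the gap above) |
| [3] | Continuous pursuit, vanishing step | Generating function of sample counts; Hoeffding's inequality; summation over time |
| [10, 12] | Pursuit, fixed step | Bound on sample counts; Hoeffding's inequality; submartingale convergence; regular functions |
| Here | Moderate and monotone DEAs | The inequality $e^x\le1+x+x^2$; one stopped supermartingale |

### II.2 The Rationale Behind the New Proof

Place a threshold $c$ between $d_b$ and the other reward probabilities. For $\alpha_b$ to lead, it suffices that each estimate lie on its proper side of $c$. This is a condition on the sign of $W_i-cZ_i$, a random walk that drifts in the desired direction when $\alpha_i$ is selected and stands still otherwise.

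A suitable exponential of this walk is therefore a supermartingale, however the actions are selected. Its mean decays geometrically while $p_i$ stays away from zero. Once the mean is small, the walk is unlikely ever to have the wrong sign again. There is no need to know how many samples were taken.

The tools are classical. The stopping argument is Ville's maximal inequality [9], which we prove where it is used. Exponential supermartingales for adaptively sampled actions are standard in the study of bandit problems [1, 6]. The geometric decay resembles the bound of Martin and Tilak [3] on the generating function of a sample count. The simplification comes from applying the decay and the maximal inequality to the same process.

## III. DISCRETE ESTIMATOR ALGORITHMS

### III.1 The Two Properties

The following are the hypotheses of [2].

**Property 1 (Moderation)** No action probability decreases by more than $s_n$ in one iteration, where the constants $s_n$ tend to 0 as $n\to\infty$.

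In [2], $s_n=1/(rn)$. The proof is the same for any sequence tending to zero.

**Property 2 (Monotone Property)** For every $m$ and $T$, and for all sufficiently large $n$, we have $p_m(t)\to1$ almost surely on the event $L_m(T)$.

How large $n$ must be may depend on $m$, on $T$ and on the environment.

### III.2 The Discrete Pursuit and Discrete TSE Algorithms

For completeness we verify the properties for the two schemes of [2]. The proof of the main theorem, in Section III.3, does not use this subsection. Both schemes start from the uniform vector, compute $\mathbf P(t+1)$ using the estimates $d'_i(t)$, and keep every probability an integer multiple of a step $\Delta$.

In the *Discrete Pursuit Algorithm* (DPA), $\Delta=1/(rn)$. After a reward, an action with the largest estimate takes $\Delta$ from every other action of positive probability. After a penalty, $\mathbf P$ is unchanged.

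In the *Discrete TSE Algorithm* (DTSE), $\Delta=1/(rn\theta)$ for a positive integer $\theta$. An increasing function $f:[0,1]\to[0,1]$ is given, with $f(x)>0$ for $x>0$. The selected action $\alpha_i$ is compared with each other action $\alpha_j$ in turn. Put $g=\theta f(|d'_i(t)-d'_j(t)|)$.

- If $d'_i(t)>d'_j(t)$, then $\alpha_j$ gives $\lceil g\rceil$ steps to $\alpha_i$.
- If $d'_i(t)<d'_j(t)$, then $\alpha_i$ gives $g/(r-1)$ steps, rounded to an integer, to $\alpha_j$.

Each transfer is capped at what the donor holds. It does not matter below which way the second amount is rounded, or whether the update is skipped after a penalty.

**Lemma 3.1** The DPA and the DTSE possess Property 1, with $s_n=1/(rn)$ and $s_n=1/n$ respectively. Both possess Property 2. Indeed, if $Ts_n<1/r$, then almost surely on $L_m(T)$ we have $p_m(t)=1$ for all large $t$.

**Proof:** Each transfer is at most $1/(rn)$. In one iteration an action gives at most once in the DPA, and at most $r-1$ times in the DTSE. This proves Property 1.

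If $d_m=0$, then $L_m(T)$ has probability zero, so suppose that $d_m>0$. Since $Ts_n<1/r$, we have $p_m(T)>0$, and so $p_m(T)\ge\Delta$. In both schemes a leading action never loses probability.

For $t\ge T$, let $A_t$ be the event that $\alpha_m$ leads at times $T,\dots,t$ and $p_m(t)<1$. Let $R_t$ be the event that $\alpha_m$ is selected and rewarded at time $t$. On $A_t$ we have $\Pr\{R_t\mid\mathcal F_t\}\ge\Delta d_m$. Each occurrence of $A_t\cap R_t$ raises $p_m$ by at least $\Delta$, so there are at most $1/\Delta$ occurrences. Therefore

$$\Delta d_m\sum_{t\ge T}\Pr\{A_t\}\le\sum_{t\ge T}\Pr\{A_t\cap R_t\}\le 1/\Delta .$$

Almost surely, then, only finitely many $A_t$ occur. On $L_m(T)$ this means that $p_m(t)=1$ for all large $t$. ∎

### III.3 Proof of Convergence

The first result holds for any rule of updating $\mathbf P(t)$.

**Theorem 3.1** In the setting of Section I.1, suppose that $p_i(t)\ge a$ for all $i$ and all $t<T$, where $a\in(0,1]$ and $T$ are constants. Then

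$$\Pr\{L_b(T)\}\ge1-r\,(1-ah^2/16)^T .$$

**Proof:** Let $c=d_b-h/2$. Fix an action $\alpha_i$, and put

$$\lambda=\frac{c-d_i}{2},\qquad V(t)=\exp\{\lambda\,(W_i(t)-cZ_i(t))\}.$$

Note that $h/4\le|\lambda|\le1/2$. The exponent equals $\lambda Z_i(t)(d'_i(t)-c)$, so $V(t)<1$ exactly when $d'_i(t)$ is strictly on the same side of $c$ as $d_i$.

A trial of $\alpha_i$ multiplies $V$ by $e^{\lambda(X-c)}$, where $X$ is 1 for a reward and 0 for a penalty. Since $e^x\le1+x+x^2$ for $|x|\le1$, the mean of this factor is at most

$$1+\lambda(d_i-c)+\lambda^2=1-\lambda^2 .$$

Trials of other actions leave $V$ unchanged. Hence the initial trials give $\mathbf E[V(0)]\le1$, and thereafter

$$\mathbf E[V(t+1)\mid\mathcal F_t]\le(1-\lambda^2p_i(t))\,V(t).\tag{3.1}$$

Applying (3.1) for $t=0,\dots,T-1$ gives $\mathbf E[V(T)]\le(1-ah^2/16)^T$.

Let $\tau$ be the first $t\ge T$ with $V(t)\ge1$, and let $\tau=\infty$ if there is none. Since $\{\tau>t\}\in\mathcal F_t$, inequality (3.1) shows that $\mathbf E[V(\min(t,\tau))]$ does not increase with $t$. So for every $t\ge T$,

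$$\Pr\{\tau\le t\}\le\mathbf E[V(\min(t,\tau))]\le\mathbf E[V(T)]\le(1-ah^2/16)^T.\tag{3.2}$$

Let $t\to\infty$ and sum over the $r$ actions. Outside an event of probability at most $r(1-ah^2/16)^T$, we have $d'_b(t)>c>d'_j(t)$ for all $j\ne b$ and all $t\ge T$. ∎

The theorem of Lanctôt and Oommen follows by using each property once.

**Theorem 3.2** Every DEA that possesses the moderation and monotone properties, and is initialized as in Section I.1, is ε-optimal in every stationary environment with a unique best action.

**Proof:** Given $\delta>0$, choose $T$ with $r(1-qh^2/32)^T<\delta$. Then choose $n_0$ so that, for all $n>n_0$, we have $Ts_n\le q/2$ and Property 2 applies to $L_b(T)$. Fix any such $n$.

By moderation, $p_i(t)\ge q/2$ for all $i$ and all $t<T$. Theorem 3.1 gives $\Pr\{L_b(T)\}>1-\delta$. By the monotone property,

$$\Pr\{p_b(t)\to1\}>1-\delta.\tag{3.3}$$

Given $\varepsilon>0$, the events $\{|p_b(t)-1|<\varepsilon\text{ for all }t\ge t_0\}$ increase with $t_0$, and their union contains the event in (3.3). One of them therefore has probability greater than $1-\delta$. ∎

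**Remark:** This is slightly more than Definition I.2 requires. The resolution $n_0$ does not depend on $\varepsilon$, and the inequality $|p_b(t)-1|<\varepsilon$ holds for all $t\ge t_0$ simultaneously.

**Corollary 3.1** In every stationary environment with a unique best action, the DPA and the DTSE are ε-optimal. Moreover, for the DPA with any $n\ge2$,

$$\Pr\{p_b(t)=1\text{ for all large }t\}\ge1-r\exp\!\left(-\frac{nh^2}{64r}\right).$$

**Proof:** The first statement combines Lemma 3.1 and Theorem 3.2. For the second, take $T=\lceil n/2\rceil$. For $t<T$ we have $p_i(t)\ge1/r-t/(rn)\ge1/(2r)$. Theorem 3.1 with $a=1/(2r)$ gives the stated lower bound for $\Pr\{L_b(T)\}$. Since $T<n$, we have $Ts_n<1/r$, and Lemma 3.1 completes the proof. ∎

## IV. CONCLUSION

In a stationary environment with a unique best action, the ε-optimality of moderate and monotone DEAs rests on the single inequality (3.1). Moderation keeps the action probabilities away from zero long enough for that inequality to make the mean of $V$ small. The same inequality then keeps the best action in the lead forever, with high probability, which is the hypothesis that the monotone property needs. The proof uses no bound on sample counts, no law of large numbers and no martingale convergence theorem.
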